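# Bias correction of K-fold cross-validation without smoothness conditions

Claude

*Autonomous unpublished manuscript*

**Abstract** In smooth parametric models, the bias of K-fold cross-validation can be corrected by giving the held-out fold a small weight in training. We ask which weight should be used without smoothness. We assume N observations in K equal folds, a bounded loss, a model of entropy d, and global minimization to within a tolerance η. We construct an estimator in which the weight of the held-out fold tends to one. For fixed K, a VC class and η ≤ 1/N, its bias is $O(N^{-3/4}\log^2N)$, uniformly over all distributions. If the refits use fold weights that stay away from equality, every estimator with values in $[-N,N]$ computed from the fits and their fold errors has worst-case bias of order at least $N^{-1/2}$, already for $d=O(\log N)$. When $d$ exceeds a constant multiple of $\log N$ and $d\log N/N\le\eta\le(dN)^{-1/2}$, the best worst-case bias obtainable from any number of reweighted fits is of exact order $d^{3/4}\eta^{1/2}N^{-1/4}$, and two folds attain it.

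**Keywords** Bias correction · Empirical risk minimization · K-fold cross-validation · Minimax bias · Prediction error

## 1 Introduction

K-fold cross-validation evaluates models fitted to a part of the data, so it is biased for the model fitted to all of them. Burman (1989) proposed a correction. Extending Yanagihara et al. (2006), Fushiki (2011) obtained two more: one mixes cross-validation with the training error, and the other lets the held-out fold enter training with a weight λ. Under smoothness conditions, the appropriate λ is about $1/(2K)$ in both families, whatever the loss and the distribution.

This universality suggests a question. Is there a weight that corrects the bias for *every* minimizer of an empirical loss, including classifiers and unidentifiable networks? For bounded losses, models of moderate entropy and nearly global minimization, we show that the answer lies at the other end of Fushiki's second family. Its slope near λ = 1 yields a bias of order $N^{-3/4}$, up to entropy and logarithmic factors. Corrections whose refits stay away from λ = 1 cannot improve on $N^{-1/2}$ in the worst case. We also prove a matching lower bound for approximate minimizers.

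Existing corrections need further information about the problem. Aghbalou et al. (2023) analyzed Burman's estimator for uniformly stable algorithms. Huang (2026) treated cube-root problems with a factor matched to the order of the bias. Iyengar et al. (2024) found the order of the uncorrected bias under stability and rate conditions. For general VC classes, the bounds known to us are the sanity-check bounds (Kearns and Ron 1999; Cornec 2010), which do not go below $N^{-1/2}$. Nachum et al. (2026) gave lower bounds for the mean squared error of ordinary cross-validation.

Section 2 sets up the problem and introduces the estimator. The theorems are stated in Sect. 3, illustrated in Sect. 4 and discussed in Sect. 5. All proofs are in the Appendix.

## 2 Problem formulation

Let $z_1,\dots,z_N$ be independent with distribution $F$, and let $F_N$ be their empirical distribution. For a loss $\Psi(z;\theta)$, $\theta\in\Theta$, write $R(\theta)=\int\Psi(z;\theta)\,dF(z)$. A fitting rule assigns a parameter $\hat\theta(H)$ to each finitely supported distribution $H$. The prediction error and the training error are

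$$s_N=R(\hat\theta(F_N)),\qquad \mathrm{TR}_N=\int\Psi(z;\hat\theta(F_N))\,dF_N(z).$$

The bias of an estimator $T$ is $\mathrm E(T-s_N)$. Measurability is assumed throughout. We use three conditions.

**(A.1)** $0\le\Psi\le1$.

**(A.2)** There are $d\ge1$, a set $\Theta_0\subset\Theta$ with at most $e^d$ elements, and a map $\pi:\Theta\to\Theta_0$ such that
$$\mathrm E\sup_\theta\sum_{i=1}^N|\Psi(z_i;\theta)-\Psi(z_i;\pi(\theta))|\le d.$$

**(A.3)** For every $H$, $\int\Psi(z;\hat\theta(H))\,dH\le\inf_\theta\int\Psi(z;\theta)\,dH+\eta$.

Ties may be broken arbitrarily. Condition (A.2) holds with $d=\max(1,\log|\Theta|)$ for a finite model. It holds with $d=O(p\log N)$ for a uniformly Lipschitz loss on a bounded subset of $\mathbb R^p$.

It also holds with $d=O(V\log N)$ for a VC-subgraph class of index $V$. Such a class has an $L_1$-net of radius $1/N$ and size $N^{O(V)}$ under every distribution (van der Vaart and Wellner 1996, Theorem 2.6.7). Take the net for $F$ as $\Theta_0$, and let $A$ be the left side in (A.2). Symmetrization and the maximal inequality on an empirical net give $A\le C+C(AV\log N)^{1/2}$, so $A=O(V\log N)$.

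Let $N=Km$ with $K\ge2$, and split the data into $K$ folds of size $m$. Denote the empirical distributions of fold α and of its complement by $F^{(\alpha)}$ and $F^{(-\alpha)}$, and put

$$F^{\lambda(-\alpha)}=\frac{(K-1)F^{(-\alpha)}+\lambda F^{(\alpha)}}{K-1+\lambda},\qquad 0\le\lambda\le1.$$

The families of Fushiki (2011) are

$$\mathrm{CV}^{\mathrm E}(\lambda)=\frac1K\sum_\alpha\int\Psi(z;\hat\theta(F^{\lambda(-\alpha)}))\,dF^{(\alpha)},\qquad \mathrm{CV}^{\mathrm M}(\lambda)=(1-\lambda)\mathrm{CV}+\lambda\mathrm{TR}_N,$$

where $\mathrm{CV}=\mathrm{CV}^{\mathrm E}(0)$ is ordinary cross-validation. His constants are $\lambda^{\mathrm M}=(2K-1)^{-1}$ and $\lambda^{\mathrm E}=(K-1)\{(1-K^{-2})^{-1/2}-1\}$.

We use the same fits as $\mathrm{CV}^{\mathrm E}(\lambda)$, but record their weighted training errors:

$$\mathrm{TR}(\lambda)=\frac1K\sum_\alpha\int\Psi(z;\hat\theta(F^{\lambda(-\alpha)}))\,dF^{\lambda(-\alpha)}.$$

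In this notation, Burman's estimator is $\mathrm{CV}^{\mathrm B}=\mathrm{TR}_N+(1-K^{-1})\{\mathrm{CV}-\mathrm{TR}(0)\}$.

The squared weights of $F^{\lambda(-\alpha)}$ sum to $1/(\rho^2N)$, where

$$\rho=\rho(\lambda)=\frac{K-1+\lambda}{\{K(K-1+\lambda^2)\}^{1/2}}.$$

Thus $\rho^2N$ is the effective sample size of Kish (1965). For $0\le\lambda<1$ we define the slope estimator

$$\mathrm{CV}^{\mathrm S}(\lambda)=\frac{\mathrm{TR}_N-\rho\,\mathrm{TR}(\lambda)}{1-\rho}.\tag{1}$$

Since $1-\rho^2=(K-1)(1-\lambda)^2/\{K(K-1+\lambda^2)\}$, we have

$$\frac{(1-\lambda)^2}{4K}\le1-\rho\le\frac{(1-\lambda)^2}{K}.\tag{2}$$

When η = 0, the function $(K-1+\lambda)\mathrm{TR}(\lambda)$ is an average of minima of affine functions of λ. It is therefore concave, with supergradient $\mathrm{CV}^{\mathrm E}(\lambda)$. Integration gives

$$\mathrm{CV}^{\mathrm S}(\lambda)=\mathrm{TR}_N+\frac{\rho}{(1-\rho)(K-1+\lambda)}\int_\lambda^1\{\mathrm{CV}^{\mathrm E}(u)-\mathrm{TR}_N\}\,du.$$

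So (1) measures how quickly Fushiki's second family leaves the training error.

The form of (1) has precedents. At λ = 0 it is the generalized jackknife for a bias of order $N^{-1/2}$ (Gray and Schucany 1972). Ito et al. (2018) and Gupta et al. (2024) corrected optimistic objective values by differencing perturbed optimal values, under Gaussian or approximately Gaussian noise. Liu et al. (2024) replaced sample splitting by small antithetic Gaussian perturbations.

## 3 Bias correction with weights close to one

Below, $C$ and $c$ are positive absolute constants unless stated otherwise, and $\delta=d\log N/N$.

**Theorem 1** *Assume (A.1)–(A.3). Let $0\le\lambda<1$ and $\varepsilon=1-\rho(\lambda)$. Then*

$$|\mathrm E(\mathrm{CV}^{\mathrm S}(\lambda)-s_N)|\le C\Big(\frac{\varepsilon d^{3/2}}{\sqrt N}+\frac{\eta+\delta}{\varepsilon}\Big),\tag{3}$$

$$\mathrm E|\mathrm{CV}^{\mathrm S}(\lambda)-s_N|\le C\Big(\sqrt{\frac dN}+\frac{\eta+\delta}{\varepsilon}\Big).\tag{4}$$

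*In particular:*

1. *If $\eta\le1/N$ and $\lambda=1-N^{-1/8}$, the absolute bias is at most $C(d^{3/2}+Kd\log N)N^{-3/4}$.*
2. *If $\delta\le\eta\le(dN)^{-1/2}$ and $(1-\lambda)^2=\eta^{1/2}N^{1/4}d^{-3/4}$, the absolute bias is at most $CKd^{3/4}\eta^{1/2}N^{-1/4}$.*

The weight in part 1 depends on nothing but $N$. For fixed $K$ and a fixed VC class, the bias is then $O(N^{-3/4}\log^2N)$, and the mean absolute error is $O(\{\log N/N\}^{1/2})$.

We next show that weights close to one cannot be avoided. For a probability vector $v\in\mathbb R^K$, let $F^v=\sum_\alpha v_\alpha F^{(\alpha)}$ and $\rho(v)=(K\|v\|^2)^{-1/2}$. Given $0<\rho_0<1$, call an estimator *$\rho_0$-limited* if it takes values in $[-N,N]$ and is a function of the fits $\hat\theta(F^v)$ and their $K$ fold errors, where $v$ ranges over the uniform vector and all vectors with $\rho(v)\le\rho_0$. The function may be nonlinear and may depend on $N$ and Ψ.

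For suitable $\rho_0$, this class contains $\mathrm{CV}$, $\mathrm{CV}^{\mathrm B}$, every $\mathrm{CV}^{\mathrm M}(\lambda)$, and every $\mathrm{CV}^{\mathrm E}(\lambda)$ with $\lambda\le\lambda_0<1$. It also contains their versions with λ estimated from those fits.

**Theorem 2** *Fix $K$ and $\rho_0$. There are $c>0$ and an integer $p$, depending only on them, with the following property. For every sufficiently large $N=Km$, there is a loss satisfying (A.1), with $|\Theta|\le2N^p$, such that under exact minimization every $\rho_0$-limited estimator $T$ satisfies*

$$\sup_F|\mathrm E(T-s_N)|\ge cN^{-1/2}.$$

On the same model, Theorem 1 gives a bias of $O(N^{-3/4}\log^2N)$. Down-weighting a fold is therefore strictly more powerful than any use of fits to unions of folds, although Fushiki's two corrections have the same first-order effect in smooth models.

Could more fits improve on Theorem 1? Call $T$ a *reweighting estimator* if it is a function of the data and of the fits $\hat\theta(H)$ for all distributions $H$ supported on the observations. It may depend on Ψ, but has no other knowledge of the fitting rule. Leave-one-out cross-validation and the nonparametric bootstrap are included. An estimator that is not integrable is regarded as having infinite bias.

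**Theorem 3** *Let $N\ge2$, $C\log N\le d\le N$ and $0<\eta\le(dN)^{-1/2}$. There is a loss satisfying (A.1), and satisfying (A.2) for every $F$, with the following property. For every reweighting estimator $T$, there are a distribution $F$ and a fitting rule satisfying (A.3) such that*

$$|\mathrm E(T-s_N)|\ge c\,d^{3/4}\eta^{1/2}N^{-1/4}.$$

For $\eta\ge\delta$, this matches part 2 of Theorem 1 with $K=2$, up to an absolute constant. For $\eta=1/N$ and $d$ of order $\log N$, it shows that part 1 is optimal up to logarithmic factors.

The last theorem describes what becomes of Fushiki's constants in an individual nonregular problem. Put $R^*=\inf_\theta R(\theta)$ and $b_N=R^*-\mathrm E\,\mathrm{TR}_N$.

**Theorem 4** *Fix $K$, $F$ and Ψ. Assume (A.1), exact minimization, and (A.2) with $d=d_N$ for each $N$. Suppose that $\delta=o(b_N)$ and that, for some γ, $b_n/b_N\to x^{-\gamma}$ whenever $n/N\to x>0$. Then $(\mathrm Es_N-R^*)/b_N\to2\gamma-1$, and for $0\le\lambda\le1$,*

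$$\frac{\mathrm E\,\mathrm{CV}^{\mathrm E}(\lambda)-R^*}{b_N}\to\rho(\lambda)^{-2\gamma}\Big\{2\gamma-1-\frac{2\gamma\lambda(K-1+\lambda)}{K-1+\lambda^2}\Big\}.\tag{5}$$

*If $\lambda_N\to1$ and $\delta=o\{(1-\lambda_N)^2b_N\}$, then $\mathrm{CV}^{\mathrm S}(\lambda_N)$ has bias $o(b_N)$.*

With $q=\{K/(K-1)\}^\gamma$, the appropriate constant for $\mathrm{CV}^{\mathrm M}$ is thus

$$\lambda=\frac{(2\gamma-1)(q-1)}{(2\gamma-1)q+1}.$$

The one for $\mathrm{CV}^{\mathrm E}$ makes the limit in (5) equal to $2\gamma-1$. Substituting γ = 1 returns exactly $\lambda^{\mathrm M}$ and $\lambda^{\mathrm E}$, although regular models, where $b_N$ is of order $1/N$, are outside Theorem 4. Both constants depend on γ, whereas (1) does not use it.

## 4 Examples

*Example 1* (Mean) Let $\Psi(z;\theta)=(z-\theta)^2$, and let $F$ have variance $\sigma^2$. This loss is unbounded, but it can be treated directly. We have $\mathrm Es_N=\sigma^2(1+1/N)$ and $\mathrm E\,\mathrm{TR}(\lambda)=\sigma^2\{1-1/(\rho^2N)\}$. Hence

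$$\mathrm E(\mathrm{CV}^{\mathrm S}(\lambda)-s_N)=\frac{\sigma^2}{N}\Big(\frac1\rho-1\Big).$$

For $\lambda=1-N^{-1/8}$ this is $O(N^{-5/4})$, so the term of order $1/N$ is removed in this smooth problem too.

*Example 2* (Cube-root problems) Consider a VC class with $b_N\sim bN^{-2/3}$ for some $b>0$. This is the scaling associated with threshold classifiers under the 0–1 loss (Kim and Pollard 1990). Theorem 4 applies with γ = 2/3 and gives Table 1. The three existing corrections overshoot, and each has a larger absolute bias than ordinary cross-validation.

**Table 1** Limit of the bias divided by $b_N$ when γ = 2/3

| K | $\mathrm{CV}$ | $\mathrm{CV}^{\mathrm B}$ | $\mathrm{CV}^{\mathrm M}(\lambda^{\mathrm M})$ | $\mathrm{CV}^{\mathrm E}(\lambda^{\mathrm E})$ | $\mathrm{CV}^{\mathrm S}(1-N^{-1/8})$ |
|---|---|---|---|---|---|
| 5 | 0.053 | −0.096 | −0.101 | −0.083 | 0 |
| 10 | 0.024 | −0.046 | −0.047 | −0.043 | 0 |

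*Example 3* (Sigmoid network) Consider least squares for a fixed sigmoid network with bounded inputs, responses and parameters. After rescaling, (A.1) and (A.2) hold with $d=O(\log N)$. Theorem 1 allows redundant hidden units, a singular Hessian and several population minimizers. It does require (A.3), which a local search need not satisfy.

## 5 Discussion

In a smooth model, the bias has a known dependence on the sample size, so fits at a distant effective sample size determine it. Without smoothness, it has to be measured close to $N$. Down-weighting makes this possible with only $K$ refits and $K$ fold errors per fit. Deleting a small fraction of the observations would also work, by the same proof, but it leaves the K-fold design.

Two limitations should be noted. First, our results concern the bias. Inequality (4) controls the mean absolute error, but we do not claim a smaller mean squared error than that of cross-validation. Second, Theorem 3 uses the freedom allowed by a positive tolerance. For exact minimizers, the upper bound of Theorem 1 and the separation in Theorem 2 hold, but we do not know whether the exponent 3/4 can be improved.

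## Appendix: Proofs

Let φ denote the standard normal density. Minima written without a range are over $\Theta_0$, and their ties are broken by a fixed ordering.

### A.1 Gaussian comparison

Gaussian approximations of maxima without covariance restrictions have been studied by Chatterjee (2005) and Chernozhukov et al. (2016, 2026). We need only expectations, but with an arbitrary drift. The usual smoothing of the minimum would give an error of $(d/N)^{2/3}$ in (7) below. We keep Lindeberg's replacement method and use instead the convexity of the set on which a given parameter is selected. The first step of Lemma 1 is a known property of strongly log-concave laws (see Saumard 2019; Courtade and Fathi 2020).

**Lemma 1** *Let ξ be standard normal in $\mathbb R^k$, and partition $\mathbb R^k$ into at most $e^d$ convex sets $A_\theta$ with probabilities $p_\theta$. For $p_\theta>0$, let $q_{\theta i}$ and $b_{\theta i}$ be the density and the mean of $\xi_i$ given $\xi\in A_\theta$. Put*

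$$e_i=\sum_\theta p_\theta\int|q_{\theta i}(x)-(1+b_{\theta i}x)\varphi(x)|\,dx.$$

*Then $\sum_ie_i\le9d$.*

*Proof* Fix θ and $i$, omit these subscripts, and let $v$ be the variance of $q$. Marginals of log-concave functions are log-concave (Prékopa 1973), so $q(x)=\varphi(x-b)\ell(x)$ with ℓ log-concave. Put

$$Q(x)=\int_x^\infty(y-b)q(y)\,dy=\int_{-\infty}^x(b-y)q(y)\,dy.$$

We claim that $Q\le q$. For each $x$, the function ℓ is nonincreasing on $[x,\infty)$ or nondecreasing on $(-\infty,x]$. In the first case, ℓ is on $[x,\infty)$ a mixture, of total mass $\ell(x)$, of indicators of intervals with left end $x$. The claim then follows from $\int_x^{x'}(y-b)\varphi(y-b)\,dy\le\varphi(x-b)$. The second case is symmetric.

By Fubini's theorem, $\int(x-b)fq=\int f'Q$ for Lipschitz $f$. In particular, $\int Q=v$. For $|\psi|\le1$, Stein's equation $f'-(x-b)f=\psi-\int\psi\,\varphi(\cdot-b)$ has a solution with $|f'|\le4$ (Chen et al. 2011, Lemma 2.4). Therefore

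$$\int\psi\,\{q-\varphi(\cdot-b)\}=\int f'(q-Q)\le4(1-v).$$

Taylor's formula and $\int|\varphi''|<1$ give $\int|\varphi(x-b)-(1+bx)\varphi(x)|\,dx\le b^2/2$. By the law of total variance, $\sum_\theta p_\theta(1-v_{\theta i})=\sum_\theta p_\theta b_{\theta i}^2$. Hence

$$\sum_ie_i\le\tfrac92\sum_\theta p_\theta\|b_\theta\|^2.$$

Finally, Jensen's inequality gives

$$e^{\|b_\theta\|^2}\le\mathrm E(e^{b_\theta^T\xi}\mid A_\theta)\le e^{\|b_\theta\|^2/2}/p_\theta.$$

Thus $\sum_\theta p_\theta\|b_\theta\|^2\le2\sum_\theta p_\theta\log(1/p_\theta)\le2d$. □

**Lemma 2** *Let $D\in\mathbb R^{\Theta_0}$ and $x_1,\dots,x_n\in[-1,1]^{\Theta_0}$. Let the $u_i$ be independent and identically distributed, with mean 0, variance 1 and $|u_i|\le3$, and let the $\xi_i$ be independent standard normal. Then*

$$\Big|\mathrm E\min\Big(D+\sum u_ix_i\Big)-\mathrm E\min\Big(D+\sum\xi_ix_i\Big)\Big|\le Cd\log(en).$$

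*Proof* Put the $x_i$ in uniformly random order, which changes neither expectation. Consider the hybrid with coefficients $\xi_1,\dots,\xi_k,u_{k+1},\dots,u_n$, and condition on the order and on $u_{k+1},\dots,u_n$. The sets $A_\theta\subset\mathbb R^k$ on which θ is selected are intersections of half-spaces, so Lemma 1 applies.

For $i\le k$, let $h(t)$ be the expected minimum given $\xi_i=t$. This function is Lipschitz, and almost everywhere

$$h'(t)=\sum_\theta x_i(\theta)p_\theta q_{\theta i}(t)/\varphi(t).$$

Hence $h$ is a quadratic polynomial plus a function $r$ with $r(0)=0$ and $\int|r'|\varphi\le e_i$. The polynomial has the same expectation at $u_i$ and at $\xi_i$. Both variables $U=u_i,\xi_i$ satisfy $\Pr(|U|>|t|)\le C\varphi(t)$, so

$$|\mathrm E\,r(U)|\le\int|r'(t)|\Pr(|U|>|t|)\,dt\le Ce_i.$$

Replacing $\xi_k$ by $u_k$ therefore changes the expectation by at most $C\,\mathrm Ee_k$. Because the order is random, $\mathrm Ee_k=k^{-1}\mathrm E\sum_{i\le k}e_i\le9d/k$. Now sum over $k$. □

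**Lemma 3** *Let $X_1,X_2,\dots$ be independent, identically distributed and centered in $[-1,1]^{\Theta_0}$, and let $W$ be centered Gaussian with the same covariance. For every $D$ and $n\ge1$,*

$$\Big|\mathrm E\min\Big(D+\sum_{i\le n}X_i\Big)-\mathrm E\min(D+\sqrt n\,W)\Big|\le Cd\log(en).$$

*Proof* Write $\Phi(k,\nu)=\mathrm E\min(D+\sum_{i\le k}w_iX_i)$, where the $w_i$ have law ν and are independent of each other and of the $X_i$. For $j\ge0$, put

$$n_j=2^jn,\qquad\mu_j=2^{-j},\qquad\sigma_j^2=\mu_j(1-\mu_j),$$

and let $\nu_j$ be the law of $\mu_j\pm\sigma_j$ with a fair sign. The first expectation in the lemma is $\Phi(n_0,\nu_0)$. The sum in $\Phi(n_j,\nu_j)$ has the covariance of $\sqrt nW$, and its terms tend to zero uniformly. By the central limit theorem and boundedness of second moments, $\Phi(n_j,\nu_j)$ converges to the second expectation. It remains to bound consecutive differences.

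Let $\tilde\nu_j$ be the equal mixture of $\nu_j$ and the point mass at zero. It has the same mean and variance as $\nu_{j+1}$. Its support lies within $3\sigma_{j+1}$ of that mean, because $\mu_{j+1}\le\sigma_{j+1}$ and $\sigma_j\le\sqrt2\sigma_{j+1}$. Condition on the $X_i$, absorb $\mu_{j+1}\sum X_i$ into $D$, rescale, and apply Lemma 2 twice. This gives

$$|\Phi(n_{j+1},\tilde\nu_j)-\Phi(n_{j+1},\nu_{j+1})|\le C2^{-j/2}d\log(en_{j+1}).\tag{6}$$

Next, $\Phi(n_{j+1},\tilde\nu_j)=\mathrm E\,a_B$, where $a_k=\Phi(k,\nu_j)$ and $B$ is binomial $(2n_j,1/2)$. Let $\theta_k$ be the minimizer in the definition of $a_k$, and note that $|w_i|\le2^{1-j/2}$. Jensen's inequality, exchangeability and Hoeffding's maximal inequality give

$$0\le a_{k-1}-a_k\le-\mathrm E\,w_kX_k(\theta_k)=-\frac1k\mathrm E\sum_{i\le k}w_iX_i(\theta_k)\le C2^{-j/2}\sqrt{d/k}.$$

Consequently,

$$|\mathrm E\,a_B-a_{n_j}|\le C2^{-j/2}\sqrt d\;\mathrm E|\sqrt B-\sqrt{n_j}|\le C2^{-j/2}\sqrt d.$$

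Add this to (6) and sum over $j$. □

From now on, $X_i=\Psi(z_i;\cdot)-R$. Define

$$V(a,H)=\inf_{\theta\in\Theta}\Big\{\int\Psi(z;\theta)\,dH+(a-1)R(\theta)\Big\},\qquad G(a,\sigma)=\mathrm E\min(aR+\sigma W).$$

Suppose that $H$ is supported on at most $2N$ independent observations from $F$, in at most two groups, with a fixed weight of at most $4/N$ for the observations in each group. Let $\sigma(H)^2$ be the sum of the squared weights. Then

$$|\mathrm EV(a,H)-G(a,\sigma(H))|\le C\delta,\qquad 1/2\le a\le3/2.\tag{7}$$

Indeed, by (A.2), restricting the infimum to $\Theta_0$ changes its expectation by at most $9d/N$. Lemma 3 is then applied to each group in turn, conditionally on the other. Write $g(a)=G(a,N^{-1/2})$, which is concave.

**Lemma 4** *For $0<\varepsilon\le1/2$,*
$$2g(1)-g(1-\varepsilon)-g(1+\varepsilon)\le C\varepsilon^2d^{3/2}N^{-1/2}.$$

*Proof* Put $\sigma=N^{-1/2}$ and $U=\sigma W$. By adding a small independent Gaussian vector and passing to the limit, we may assume that $U$ has a nonsingular covariance Σ with diagonal entries at most $\sigma^2$. Then $f(x)=\mathrm E\min(x+U)$ is smooth, and $\partial_jf$ is the probability that $j$ is the minimizer.

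For $j\ne k$, put

$$\mu_{jk}=\partial_j\partial_kf(x),\qquad\sigma_{jk}^2=\mathrm{Var}(U_j-U_k),\qquad h_{jk}=(x_j-x_k)/\sigma_{jk}.$$

Raising $x_k$ can only favor $j$, and it does so only when $x_k+U_k$ passes $x_j+U_j$. Hence $0\le\mu_{jk}\le\varphi(h_{jk})/\sigma_{jk}$. The rows of $\nabla^2f$ sum to zero, so

$$-x^T\nabla^2f(x)\,x=\sum_{j<k}\mu_{jk}\sigma_{jk}^2h_{jk}^2.\tag{8}$$

If $\hat\jmath$ denotes the minimizer, Gaussian integration by parts gives

$$\sum_{j<k}\mu_{jk}\sigma_{jk}^2=-\mathrm{tr}(\Sigma\nabla^2f)=-\mathrm EU_{\hat\jmath}\le\sigma\sqrt{2d}.$$

The pairs with $h_{jk}^2\le8d$ therefore contribute at most $8d\sigma\sqrt{2d}$ to (8). Every other pair contributes at most $2\sigma h_{jk}^2\varphi(h_{jk})\le C\sigma e^{-2d}$, and there are fewer than $e^{2d}$ pairs. Taking $x=aR$ gives $-a^2g''(a)\le Cd^{3/2}\sigma$, which proves the lemma. □

### A.2 Proof of Theorem 1

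We recover the prediction error by perturbing the criterion in the direction of $R$, a device also used by Montanari and Saeed (2022). For every $a$,

$$V(a,F_N)\le\mathrm{TR}_N+(a-1)s_N\le V(1,F_N)+\eta+(a-1)s_N.$$

By (2), $\varepsilon\le1/2$. Take $a=1\pm\varepsilon$ and use (7):

$$\frac{g(1+\varepsilon)-g(1)}\varepsilon-C\frac{\eta+\delta}\varepsilon\le\mathrm Es_N\le\frac{g(1)-g(1-\varepsilon)}\varepsilon+C\frac{\eta+\delta}\varepsilon.$$

Also by (7), $\mathrm E\,\mathrm{TR}_N$ and $\mathrm E\,\mathrm{TR}(\lambda)$ are within $C(\eta+\delta)$ of $g(1)$ and $G(1,\rho^{-1}N^{-1/2})$, respectively. Homogeneity gives $\rho\,G(1,\rho^{-1}N^{-1/2})=g(\rho)$. Hence

$$\mathrm E\,\mathrm{CV}^{\mathrm S}(\lambda)=\frac{g(1)-g(1-\varepsilon)}\varepsilon+O\Big(\frac{\eta+\delta}\varepsilon\Big).\tag{9}$$

Lemma 4 bounds the difference of the two chord slopes, and (3) follows.

The average of $F^{\lambda(-\alpha)}$ over α is $F_N$. Comparing each refit with $\hat\theta(F_N)$ thus gives $\mathrm{TR}(\lambda)\le\mathrm{TR}_N+\eta$. Therefore

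$$Y=\mathrm{CV}^{\mathrm S}(\lambda)-\mathrm{TR}_N=\rho\{\mathrm{TR}_N-\mathrm{TR}(\lambda)\}/\varepsilon\ge-\eta/\varepsilon,$$

and $\mathrm E|Y|\le\mathrm EY+2\eta/\varepsilon$. The function $G(1,\cdot)$ is Lipschitz with constant $\mathrm E\max W\le\sqrt d$, so $\mathrm EY\le\sqrt{d/N}+C(\eta+\delta)/\varepsilon$. By (A.2) and the maximal inequality, $\mathrm E|\mathrm{TR}_N-s_N|\le C\sqrt{d/N}+2d/N$. This proves (4). Parts 1 and 2 follow from (2) and (3). □

### A.3 Proof of Theorem 2

We construct two priors on $F$ under which the permitted fits look alike but the prediction errors differ. Put

$$\beta=\frac{1-\rho_0}{1+3\rho_0},\quad p=\lceil12K/\beta^2\rceil,\quad r=\sqrt{2p\log N},\quad\tau=\{32(p+3)\log N\}^{-1/2}.$$

Let Θ be the disjoint union of sets $A$ and $B$, with $|A|=N^p$ and $|B|=N$. Let $z\in[0,1]^\Theta$ and $\Psi(z;\theta)=z(\theta)$. Given numbers $\mu_\theta$, let $z(\theta)$ be the truncation to $[0,1]$ of

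$$\tfrac12+\tau(\mu_\theta/\sqrt N+\zeta_\theta),$$

where the $\zeta_\theta$ are independent standard normal. The value $\mu_\theta=\infty$ means $z(\theta)=1$.

Both priors set $\mu_\theta=r$ on $A$. With independent standard normal $\xi_0,\dots,\xi_N$, they are defined on $B$ as follows.

- Under the first prior, $\mu_\theta=-2\beta r+\xi_0$ for all $\theta\in B$.
- Under the second prior, one uniformly chosen $\theta\in B$ has $\mu_\theta=-2\beta r+\min_{1\le j\le N}\xi_j$, and the others have $\mu_\theta=\infty$.

Let $y_\theta\in\mathbb R^K$ contain the fold sums of $\zeta_\theta$ divided by $\sqrt m$. These vectors are independent standard normal. Without truncation, the criterion under $F^v$ is $\frac12+\tau N^{-1/2}S_\theta(v)$, where

$$S_\theta(v)=\mu_\theta+\sqrt K\,v^Ty_\theta.$$

Let $\mathcal E$ be the event that the following four statements hold.

1. Every sampled $|\zeta_\theta|$ is at most $1/(4\tau)$.
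2. All $\xi_j$, and all coordinates of $y_\theta$ for $\theta\in B$, are at most $\sqrt{6\log N}$ in absolute value.
3. For uniform $v$, $S_\theta(v)>-\beta r$ for all $\theta\in A$.
4. For every unit vector $u$, some $\theta\in A$ has $u^Ty_\theta\le-(1-\beta)r$.

By Gaussian tail bounds, each of the first three statements fails with probability $O(N^{-2})$. For the fourth, take a finite $\beta/4$-net $\{u_l\}$ of the unit sphere. For large $N$, the unit ball around $-(1-\beta/2)ru_l$ has Gaussian measure at least $N^{-p(1-\beta/2)}$. It contains some $y_\theta$ with $\theta\in A$, except with probability at most $\exp(-N^{p\beta/2})$. If $\|u-u_l\|\le\beta/4$, that point satisfies

$$u^Ty_\theta\le-(1-\beta/2)(1-\beta/4)r+1\le-(1-\beta)r.$$

Thus $\Pr(\mathcal E^c)=O(N^{-2})$.

On $\mathcal E$ and for large $N$, no loss with finite $\mu_\theta$ is truncated. The finite scores in $B$ lie in $(-3\beta r,-\beta r)$ for every $v$, because $(1+\sqrt K)\sqrt{6\log N}<\beta r$. For uniform $v$, the fit is therefore the element $\hat\jmath$ of $B$ with the smallest score. If $\rho(v)\le\rho_0$, the smallest score in $A$ is at most

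$$r-(1-\beta)r/\rho_0=-3\beta r,$$

so the fit lies in $A$. Hence, on $\mathcal E$, the estimator is the same function under both priors of

$$\big((y_\theta)_{\theta\in A},\ \hat\jmath,\ \mu_{\hat\jmath}\mathbf 1+\sqrt K\,y_{\hat\jmath}\big).$$

This triple has the same law under the two priors. Its components are independent, and $\hat\jmath$ is uniform on $B$. The mean of the coordinates of the last component is $-2\beta r$, plus a standard normal variable, plus an independent minimum of $N$ standard normal variables. Its projection orthogonal to $\mathbf 1$ is an independent Gaussian vector, unaffected by the selection.

Since $|T|\le N$, the two prior expectations of $T$ differ by $O(N^{-1})$. On the other hand, $s_N=\frac12+\tau\mu_{\hat\jmath}/\sqrt N+O(N^{-2})$ on $\mathcal E$. The two prior expectations of $s_N$ therefore differ by

$$\tau N^{-1/2}\,\mathrm E\max_{1\le j\le N}\xi_j+O(N^{-1}).$$

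This is at least a positive multiple of $N^{-1/2}$, since the expected maximum is asymptotic to $\sqrt{2\log N}$. So the average bias under one of the priors is at least $cN^{-1/2}$ in absolute value, and the theorem follows. □

### A.4 Proof of Theorem 3

Put $u=c_1\sqrt{d/N}$, where $c_1\le1/20$ is a small absolute constant, and $k_0=\lceil N(\frac12+2u)\rceil$. We may assume $uN\ge2$ by enlarging the constant $C$ of the theorem.

An observation consists of independent Bernoulli variables $y_1,\dots,y_M$, with means $p_1,\dots,p_M$, and an independent uniform label. The label makes the observations distinct. Let $B_j$ be the sample total of $y_j$. Under the prior, the $p_j$ are independent and equal $\frac12+u$ or $\frac12$, with odds $1:\ell(k_0)$, where

$$\ell(k)=(1+2u)^k(1-2u)^{N-k}.$$

Let $P$ be the marginal probability that $B_j\ge k_0$, and take $M=\lfloor1/P\rfloor$. The standard lower bound for the tail of the binomial $(N,1/2)$ law gives $P\ge\exp\{-C(1+Nu^2)\}$. Hence $\log M\le d/2$ for suitable constants.

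Let $\theta=(j,t)\in\{1,\dots,M\}\times[0,3]$ and

$$\Psi(z;\theta)=\frac12+\frac1{12}\Big\{t\Big(\frac{k_0-1/u}N-y_j\Big)+\frac{t^2}{2uN}\Big\}.$$

Condition (A.1) holds, and a grid of mesh $1/N$ in $t$ gives (A.2). The training criterion is

$$\frac12+\frac{t^2/2-t\{1+u(B_j-k_0)\}}{12uN}.$$

Let $\hat\jmath$ be the first index maximizing $B_j$, and let $\mathcal E=\{k_0\le B_{\hat\jmath}\le k_0+1/u\}$. On $\mathcal E$, the criterion is minimized at $(\hat\jmath,\hat t)$, where $\hat t=1+u(B_{\hat\jmath}-k_0)\in[1,2]$.

We need two facts about $\mathcal E$. First, for $k\ge k_0$ and either value of $p_j$,

$$\frac{\Pr(B_j=k+1)}{\Pr(B_j=k)}\le\frac{1-4u}{1+4u}\cdot\frac{1+2u}{1-2u}\le1-2u.$$

So the marginal probability that $B_j>k_0+1/u$ is at most $e^{-2}P$, and

$$\Pr(\mathcal E)\ge MP(1-e^{-2})(1-P)^{M-1}\ge c.$$

Second, on $\mathcal E$, the posterior odds of the two values of $p_{\hat\jmath}$ are $\ell(B_{\hat\jmath})/\ell(k_0)\in[1,e^5]$.

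Put $h=\sqrt{\eta uN}\le1$. For a symmetric function $\chi$ of the sample with values $\pm1$, define a fitting rule as follows. If $H$ is uniform on $N$ distinct points for which $\mathcal E$ holds, return $(\hat\jmath,\hat t+\chi h)$. Otherwise return an exact minimizer, chosen in a fixed way. The criterion exceeds its minimum by at most $h^2/(24uN)\le\eta$, so (A.3) holds.

Among the fits available to $T$, only $\hat\theta(F_N)$ depends on χ. On $\mathcal E$, the estimator therefore equals one of two statistics $T_+$ and $T_-$, according to the sign used. Averaging them over the orderings of the sample does not change any bias, so we take them to be symmetric. Moreover,

$$R(\hat\jmath,\hat t+h)-R(\hat\jmath,\hat t-h)=-hp_{\hat\jmath}/6+\text{a symmetric statistic}.$$

For given $p=(p_1,\dots,p_M)$, the biases under the rules χ and $-\chi$ consequently differ by

$$\mathrm E_p\{1_{\mathcal E}\,\chi\,(\Delta+hp_{\hat\jmath}/6)\},$$

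where Δ is a symmetric statistic that depends on neither $p$ nor χ.

For each $p$, choose χ to be the sign of $\Delta+hp_{\hat\jmath}/6$. Then one of the two rules has absolute bias at least $\frac12\mathrm E_p(1_{\mathcal E}|\Delta+hp_{\hat\jmath}/6|)$. Given data in $\mathcal E$, the variable $p_{\hat\jmath}$ takes two values at distance $u$, each with posterior probability at least $(1+e^5)^{-1}$. The prior average of the last bound is therefore at least $chu$, which is of order $d^{3/4}\eta^{1/2}N^{-1/4}$. Some $p$ attains at least this average. □

### A.5 Proof of Theorem 4

For $3/4\le t\le3/2$, apply (7) to the empirical distribution of $n=\lfloor N/t^2\rfloor$ observations. Since $G(1,\cdot)$ is $\sqrt d$-Lipschitz, the rounding costs $O(\delta)$, and

$$\{R^*-G(1,tN^{-1/2})\}/b_N=b_n/b_N+o(1)\to t^{2\gamma}.$$

By homogeneity and (7), for $a$ near 1 and $0\le\lambda\le1$,

$$\{\mathrm EV(a,F^{\lambda(-1)})-aR^*\}/b_N\to-a^{1-2\gamma}\rho(\lambda)^{-2\gamma}.\tag{10}$$

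If concave functions converge pointwise on an open interval to a differentiable function, then their supergradients at a point converge to its derivative there. The same is true of the slopes of chords shrinking to that point.

At $a=1$, the left side of (10) has supergradient $\{\mathrm ER(\hat\theta(F^{\lambda(-1)}))-R^*\}/b_N$. Taking λ = 1 gives the limit for $\mathrm Es_N$, and taking λ = 0 gives (5) at λ = 0. At λ = 1, (5) is the definition of $b_N$.

For $0<\lambda<1$, use the concave function $(K-1+\lambda)\{\mathrm E\,\mathrm{TR}(\lambda)-R^*\}/b_N$. The left side of (5) is a supergradient of it, and by (10) it converges to $-(K-1+\lambda)\rho(\lambda)^{-2\gamma}$. Differentiating this limit gives (5).

Finally, by (2) and (9), $\{\mathrm E\,\mathrm{CV}^{\mathrm S}(\lambda_N)-R^*\}/b_N$ differs by $o(1)$ from the slope of $\{g(a)-aR^*\}/b_N$ over $[\rho(\lambda_N),1]$. This function converges to $-a^{1-2\gamma}$ near $a=1$, so the slope tends to $2\gamma-1$. □
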